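# Sparse Convex Hull Diffusion and the Dimension of Kernel Distances on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive embedding computes an embedding on a few sampled nodes of a graph and places the other nodes at convex combinations of the samples. We ask how many samples each node must use if the extension is to stretch kernel distances by only a bounded factor, on every graph and for every sample set. For every nonincreasing kernel $g$, either four samples per node suffice or no number does. The first case occurs exactly when $\sqrt\lambda\,g(\lambda)$ is nondecreasing up to a constant factor. For the Matérn kernel $(1+\lambda)^{-\nu/2}$ with $0<\nu\le1$, the optimal number is $\lfloor2\nu\rfloor+2$. Behind these results is a fact about electrical networks: the class of all effective resistance metrics has Assouad–Nagata dimension exactly three.

## 1 Introduction

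Embedding algorithms are often too slow to run on a whole dataset. Paratte, Perraudin and Vandergheynst [1] run them on a sample and spread the result over a similarity graph. Their best performing method, convex hull diffusion, places each node at a weighted average of the embedded samples. They also use localized filters to define two measures of proximity, the Kernelized Diffusion Distance (KDD) and the Localized Kernel Distance (LKD).

It is natural to ask whether these objects are compatible. If the embedding keeps nearby samples together, can the weights be chosen so that it keeps all nearby nodes together? If so, how many samples does one node need?

This is a linear Lipschitz extension problem. With $M$ samples, the method of Lee and Naor [2] loses a factor $O(\log M/\log\log M)$ for general metrics and $O(\sqrt{\log M})$ for Euclidean ones, and it does not give sparse weights. Constant loss and sparse weights are available in spaces of bounded Nagata dimension [3, 4]. For shortest-path metrics, however, dimension bounds need hypotheses such as an excluded minor, and they fail for expanders [5].

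Effective resistance is known to behave better. Every graph splits into clusters of small resistance diameter after a small fraction of its edges is removed [6, 7], and Peng et al. [8] recently removed the logarithmic loss in [7]. These guarantees are averages over edges. An extension operator must control every pair of nodes at every scale. We know of no earlier bound, independent of the graph, on the Nagata dimension of resistance or kernel distances.

In this work we obtain such bounds and show that they are exact. The main idea is to minimize a graph energy among sparse labelings of the nodes. We then prove that the minimizer is regular by adapting an argument of Hardt, Kinderlehrer and Lin [9] for harmonic maps.

**Contributions.** We prove the following.

- A characterization of the nonincreasing kernels that admit diffusion with bounded stretch. Four samples per node suffice for all of them.
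- The exact number of samples per node for every Matérn kernel.
- Resistance metrics of arbitrary weighted graphs have Nagata dimension at most three, with a universal constant, and three cannot be lowered.

**Organization.** Section 2 fixes notation and Section 3 states the diffusion theorems. Section 4 states the dimension bounds and derives the positive results from them. Section 5 constructs the graphs giving the lower bounds, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Background

**Graphs and energies.** Graphs are finite and connected, with node set $V$, symmetric weights $W_{xy}\ge0$ and combinatorial Laplacian $L$. For a signal $v$ and $p>0$, let
$$\mathcal E_p(v)=\sum_{\{x,y\}}W_{xy}|v(x)-v(y)|^p .$$
Negative powers of $L$ act on the vectors orthogonal to the constants.

**Effective resistance.** We use standard facts about networks [11]. The resistance $R(x,y)=\langle\delta_x-\delta_y,L^{-1}(\delta_x-\delta_y)\rangle$ is a metric. It is the best constant in
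$$|v(x)-v(y)|^2\le R(x,y)\,\mathcal E_2(v).\tag{1}$$
Call a positive definite matrix $G$ *of Green type* if $0\le G(x,y)\le G(x,x)$ for all $x,y$, and
$$d_G(x,y)=G(x,x)+G(y,y)-2G(x,y)$$
is a metric. Its *height* $h(x)=G(x,x)$ satisfies $|h(x)-h(y)|\le d_G(x,y)\le h(x)+h(y)$. Convergent positive combinations of such matrices are of Green type.

Deleting the row and column of a node $o$ from a Laplacian and inverting gives a matrix of Green type, with $d_G=R$ and $h=R(o,\cdot)$. By attaching a new node $o$ to every node, we see that
$$G_j=(2^jI+L)^{-1},\qquad j\in\mathbb Z,$$
is of Green type. We write $R_j=d_{G_j}$. Then $R_j\le R$, and (1) holds for $R_j$ with the energy $\mathcal E_2(v)+2^j\|v\|_2^2$. The matrix $P_j=2^jG_j$ is symmetric and stochastic.

**Localized kernels.** A *kernel* is a continuous nonincreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)>0$. Its atom at $x$ is $\mathcal T_xg=g(L)\delta_x$. We study the two distances of [1] in the form
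$$D_g(x,y)=\mathrm{KDD}(x,y)=\|\mathcal T_xg-\mathcal T_yg\|_2,$$
$$\hat D_g(x,y)=\sqrt{2\,\mathrm{LKD}(x,y)}=\left\|\frac{\mathcal T_xg}{\|\mathcal T_xg\|_2}-\frac{\mathcal T_yg}{\|\mathcal T_yg\|_2}\right\|_2 .$$

**Nagata dimension.** An *$r$-chain* is a sequence of points whose consecutive distances are at most $r$. A set is *$(r,D)$-scattered* if all its $r$-chains have diameter at most $D$. A metric space is *$(k,c)$-colorable*, with $c\ge1$, if for every $r>0$ it is a union of $k$ sets that are $(r,cr)$-scattered.

A class of spaces has (Assouad–)Nagata dimension at most $k-1$ if its members are $(k,c)$-colorable with a common $c$. Replacing $cr$ by an arbitrary common function of $r$ defines the asymptotic dimension [10].

**Additional notation.** Metrics $d,d'$ are *$\kappa$-equivalent* if $\alpha d\le d'\le\kappa\alpha d$ for some $\alpha>0$. For a function $u$ and $s<t$, let
$$[u]_s^t=\min\Big(1,\frac{(t-u)_+}{t-s}\Big).$$
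This cutoff equals $1$ on $\{u\le s\}$ and $0$ on $\{u\ge t\}$. Inside sums over pairs, $\nabla v$ means $v(x)-v(y)$. Constants denoted $C$, or implicit in $\asymp$, depend only on the exponents involved.

In any normed space, nonzero vectors satisfy
$$\left\|\frac{\xi}{\|\xi\|}-\frac{\eta}{\|\eta\|}\right\|\le\frac{2\|\xi-\eta\|}{\|\xi\|}.\tag{2}$$
For $0<\alpha<1$, splitting the sums at $2^j\approx\lambda$ gives
$$\sum_{j\in\mathbb Z}\frac{2^{j(1-\alpha)}}{2^j+\lambda}\asymp\lambda^{-\alpha}\quad(\lambda>0),\qquad \sum_{j\ge0}\frac{2^{j(1-\alpha)}}{2^j+\lambda}\asymp(1+\lambda)^{-\alpha}\quad(\lambda\ge0).\tag{3}$$

## 3 Sparse diffusion on graphs

In this section we define the diffusion operators, state the main results and relate them to colorings.

### 3.1 Diffusion scheme

Let $S\subseteq V$ be nonempty. A *convex hull diffusion* from $S$ is a row-stochastic matrix $A\in\mathbb R^{V\times S}$ whose row $A_s$ equals $\delta_s$ for each $s\in S$. The last condition, which is not imposed in [1], keeps the samples in place and rules out collapsing the embedding to a point.

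The *fan-in* of $A$ is the largest number of nonzero entries in a row. Given a distance on $V$ and $K\ge1$, we say that $A$ has *stretch at most $K$* if $Af$ is $K$-Lipschitz for every 1-Lipschitz $f:S\to\mathbb R$. By duality, the same bound then holds for embeddings into any normed space. Passing to a $\kappa$-equivalent distance multiplies the stretch by at most $\kappa$.

Let $k(g)$ be the least $k$ with the following property: for some $K$, every graph and every $S$ admit a diffusion with fan-in at most $k$ and stretch at most $K$ for $D_g$. If there is no such $k$, put $k(g)=\infty$. Define $\hat k(g)$ in the same way using $\hat D_g$.

### 3.2 Diffusion theorems

Let $\Gamma(g)\in[1,\infty]$ be the least constant such that
$$a\,g(a)^2\le\Gamma(g)\,b\,g(b)^2\qquad\text{for all }0<a\le b,$$
with $\Gamma(g)=\infty$ if no finite constant works. The first theorem shows that this quantity decides whether bounded stretch is possible.

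**Theorem 1.** *Let $g$ be a kernel. The following hold for each of $D_g$ and $\hat D_g$.*

1. *If $\Gamma(g)<\infty$, every graph and every sample set admit a diffusion with fan-in at most $4$ and stretch at most $C\,\Gamma(g)$, where $C$ is universal.*
2. *If $\Gamma(g)=\infty$, then for every $K$ there are a graph and a sample set admitting no diffusion of stretch at most $K$, whatever its fan-in.*

The heat kernel and the compactly supported low-pass windows fall in the second case. The obstruction concerns weights chosen independently of the embedding. It does not concern nonlinear extensions such as Kirszbraun's.

For the Matérn kernels [12] we can give the exact fan-in.

**Theorem 2.** *Let $g_\nu(\lambda)=(1+\lambda)^{-\nu/2}$. Then*
$$k(g_\nu)=\hat k(g_\nu)=\begin{cases}2&\text{if }0<\nu<\tfrac12,\\ 3&\text{if }\tfrac12\le\nu<1,\\ 4&\text{if }\nu=1,\\ \infty&\text{if }\nu>1.\end{cases}$$

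In particular, the number four in Theorem 1 is optimal. It is needed when $g^2$ is the Tikhonov filter $1/(1+\lambda)$. In contrast with the general bounds of [2], the stretch for $\nu\le1$ does not grow with the number of samples.

### 3.3 Diffusions and colorings

Suppose $A$ has stretch at most $K$ for a metric $d$, and $S$ is a maximal set with pairwise distances at least $\Delta$. Every function from $S$ to an interval of length $\Delta$ is 1-Lipschitz, and so is $d(x,\cdot)$. Testing $A$ on these functions gives
$$\|A_x-A_y\|_\infty\le\tfrac12\|A_x-A_y\|_1\le\frac{K\,d(x,y)}\Delta,\qquad\sum_sA_{xs}\,d(x,s)\le(K+1)\Delta.\tag{4}$$

The next lemma reduces fan-in to dimension. It is a form of the Whitney and nerve constructions of Lang and Schlichenmaier [3]. We prove it in the appendix because we need the exact count.

**Lemma 1.** *Let $(V,d)$ be a finite metric space.*

1. *If it is $(k,c)$-colorable, every $S$ admits a diffusion with fan-in at most $k$ and stretch bounded in terms of $k$ and $c$.*
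2. *If every $S$ admits a diffusion with fan-in at most $k$ and stretch at most $K$, it is $(k,4k^4K(K+1))$-colorable.*

## 4 Dimension of metrics based on localized filters

### 4.1 Dimension theorems

The central case is the resistance metric.

**Theorem 3.** *There is a universal $c$ such that $(V,R)$ is $(4,c)$-colorable for every weighted graph. Conversely, for every $D$ there is an unweighted graph of maximum degree at most $9$ in which every $3$-coloring has a monochromatic $3$-chain of diameter greater than $D$, both measured in $R$. Hence the class of resistance metrics has Nagata dimension and asymptotic dimension equal to $3$.*

By compactness of the space of colorings, the upper bound extends to every metric space whose finite subsets are resistance metrics. This includes all resistance spaces in the sense of Kigami [13].

Fractional exponents lower the dimension.

**Theorem 4.** *Let $0<\nu<1$ and $G=\sum_{j\ge0}2^{j(1-\nu)}G_j$. Then $(V,d_G)$ is $(\lfloor2\nu\rfloor+2,c_\nu)$-colorable, where $c_\nu$ depends only on $\nu$.*

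### 4.2 Sparse labelings

Both upper bounds come from one regularity statement. Let
$$\Sigma_q=\{v\in[0,1]^V:\ \|v\|_\infty=1,\ v\text{ has at most }q\text{ nonzero entries}\}.$$
A map $F:V\to\Sigma_q$ gives each node at most $q$ soft labels. We write $F_z(x)$ for the strength of label $z$ at node $x$.

**Theorem 5.** *Let $0<p\le2$ and let $q>p$ be an integer. For each $z\in V$ fix a set $N_z\ni z$. There is a map $F:V\to\Sigma_q$, with each $F_z$ supported in $N_z$, that has the following property. Suppose that $z\in V$, $T,\kappa>0$ and $u:V\to[0,\infty)$ satisfy*
$$u(z)=0,\qquad\{u<T\}\subseteq N_z,\qquad\mathcal E_p([u]_s^t)\le\frac\kappa{t-s}\quad(0\le s<t\le T).\tag{5}$$
*Then $\|F(y)-F(z)\|_\infty^2\le C\kappa R(y,z)/T$ for all $y\in V$.*

For resistance we take $p=2$ and $q=3$. This shows that thin annuli around a node are at most two-dimensional. The radial direction supplies the third dimension.

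### 4.3 From dimension to diffusion

The following lemma, proved in the appendix, passes from matrices of Green type to the two kernel distances.

**Lemma 2.** *Let $G$ be of Green type, with $d_G$ being $(k,c)$-colorable. Suppose $\alpha G\preceq g(L)^2\preceq\kappa\alpha G$ for some $\alpha>0$. Then each of $D_g$ and $\hat D_g$ is $4\kappa$-equivalent to a $(k,4(c+2)^2)$-colorable metric.*

*Proof of Theorem 1(1).* We use the classical representation of quasi-concave functions from interpolation theory. Write $\Gamma=\Gamma(g)$. Since $\Gamma<\infty$, the kernel is positive. Put
$$\psi=1/g^2,\qquad\psi^*(\lambda)=\inf_{a>0}\psi(a)(1+\lambda/a).$$
Then $\psi^*$ is concave and nondecreasing, and $\psi^*(0)=\psi(0)$. Taking $a=\lambda$ gives $\psi^*\le2\psi$. We also have $\psi^*\ge\psi/\Gamma$, by monotonicity for $a\ge\lambda$ and by the definition of $\Gamma$ for $a<\lambda$.

Piecewise linear interpolation shows that, on the spectrum of $L$,
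$$\psi^*(\lambda)=\psi(0)+\sum_jb_j\min(\lambda,a_j)$$
with finitely many $a_j>0$ and $b_j\ge0$. Define
$$\varphi(\lambda)=\psi(0)+\sum_jb_j\frac{a_j\lambda}{a_j+\lambda}.$$
On the spectrum, $\psi/(2\Gamma)\le\varphi\le2\psi$.

Each $L(aI+L)^{-1}=I-a(aI+L)^{-1}$ is a graph Laplacian, since $a(aI+L)^{-1}$ is symmetric and stochastic. So $\varphi(L)$ is $\psi(0)I$ plus a Laplacian. Therefore $G=\varphi(L)^{-1}$ is of Green type, and $d_G$ is the restriction of a resistance metric. Now apply Theorem 3, Lemma 2 with $\kappa=4\Gamma$, and Lemma 1. ∎

*Proof of the upper bounds in Theorem 2.* We have $\Gamma(g_1)=1$, which settles $\nu=1$. For $\nu<1$, (3) shows that the matrix of Theorem 4 is comparable to $g_\nu(L)^2$. Lemmas 2 and 1 then apply. ∎

## 5 Extremal graphs

### 5.1 Pyramids

We prove the lower bounds in Theorem 3 and in Theorem 2 for $0<\nu\le1$. The graphs are weighted, truncated relatives of combinatorial horoballs [14].

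**Reduction.** Let $e=\lfloor2\nu\rfloor$. Put $\|\xi\|_\nu^2=\langle\xi,L^{-\nu}\xi\rangle$ and $d_\nu(x,y)=\|\delta_x-\delta_y\|_\nu$, so that $d_1^2=R$.

Multiply all weights by $w\to\infty$. With $N=|V|$, the atoms become
$$\mathbf 1/N+w^{-\nu/2}\big(L^{-\nu/2}(\delta_x-\mathbf 1/N)+o(1)\big),$$
and the second term is orthogonal to the first. So for large $w$ both kernel distances are 2-equivalent to $d_\nu$. By Lemma 1(2), it suffices to show that the metrics $d_\nu$ are not $(e+1,c)$-colorable with a common $c$.

**Construction.** Fix $m\ge2$, and put $\ell=m+m(m+1)$ and $n=2^{\ell+1}$. A *block* of level $j\in\{0,\dots,m\}$ is a dyadic cube of side $2^j$ in $[0,n)^e$. When $e=0$ there is one block per level. Two blocks are adjacent if they have the same level and share a facet, or if one is the parent of the other. Each block has at most nine neighbors.

Represent a block $Q$ of level $j$ by a unit-weight clique on $\lceil4^{j\nu}\rceil$ nodes. One of these nodes is marked and is also called $Q$. Join the marked nodes of adjacent blocks with weight $4^{-j(1-\nu)}$, where $j$ is the lower of their levels. For $\nu=1$ we will also use the *bare* pyramid, which keeps only the marked nodes. It is unweighted, and it has the same resistances between marked nodes because the cliques are pendant.

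**Adjacent blocks are close.** Hölder's inequality gives
$$\|\xi\|_\nu^2\le\|\xi\|_2^{2(1-\nu)}\langle\xi,L^{-1}\xi\rangle^\nu .$$
Inside a clique $R\le1$, so $d_\nu\le\sqrt2$. If $\pi_Q$ is the uniform distribution on the clique, convexity gives $\|\delta_Q-\pi_Q\|_\nu\le\sqrt2$.

For adjacent $Q,Q'$ with lower level $j$, the vector $\xi=\pi_Q-\pi_{Q'}$ satisfies $\|\xi\|_2^2\le2\cdot4^{-j\nu}$. By convexity again, $\langle\xi,L^{-1}\xi\rangle\le3\cdot4^{j(1-\nu)}$. Hence $\|\xi\|_\nu^2\le3$ and $d_\nu(Q,Q')\le5$.

**Opposite faces are far apart.** Fix a block $Q_0$. For $Q$ of level $j$ with center $x_Q$, let
$$\varrho(Q)=\max(2^j,\|x_Q-x_{Q_0}\|_\infty).$$
Across an edge with lower level $j$, this changes by at most $2^j$, hence by at most a factor of two.

For $i\ge0$ put $\phi_i=[\varrho]_{2^i}^{2^{i+1}}$, constant on cliques, and $w_i=1+\min(i,m)$. The support of $\phi_i$ meets only the levels $j\le\min(i,m)$. It contains at most $C2^{(i-j)e}\le C4^{(i-j)\nu}$ blocks of level $j$. Therefore
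$$\|\phi_i\|_2^2\le Cw_i4^{i\nu},\qquad\mathcal E_2(\phi_i)\le C\sum_{j\le\min(i,m)}4^{(i-j)\nu}\,4^{-j(1-\nu)}\,4^{j-i}=Cw_i4^{-i(1-\nu)}.$$

Given another block $Q_1$, let $I$ be the set of $i\ge0$ with $\varrho(Q_0)\le2^i$ and $2^{i+1}\le\varrho(Q_1)$. We claim that
$$d_\nu(Q_0,Q_1)^2\ge\frac1C\sum_{i\in I}\frac1{w_i}.\tag{6}$$
For $\nu<1$, testing $R_{-2i}$ on $\phi_i$ gives $4^{-i(1-\nu)}R_{-2i}(Q_0,Q_1)\ge1/(Cw_i)$ for $i\in I$. Summing and using (3) proves (6). For $\nu=1$, apply (1) to $v=\sum_{i\in I}\phi_i/w_i$. At most two of the $\phi_i$ vary across any edge, so $\mathcal E_2(v)\le C\sum_{i\in I}1/w_i$, and (6) follows again.

If $Q_0$ has level $0$ and $Q_1$ has level $m$, then $I\supseteq\{0,\dots,m-1\}$. If $Q_0$ and $Q_1$ touch opposite faces of $[0,n)^e$, then $I\supseteq\{m,\dots,\ell-1\}$. In both cases the sum in (6) is at least $\log m$.

**Colorings.** The Hex theorem [15] states that, in any coloring of $\{0,\dots,n-1\}^{e+1}$ with $e+1$ colors, some monochromatic path with $\ell_\infty$-steps of length one joins two opposite faces.

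Color the pyramid with $e+1$ colors. Give the grid point $(x,j)$ the color of the block of level $\min(j,m)$ containing $x$. Neighboring grid points give blocks at most three adjacencies apart. We obtain a monochromatic $15$-chain for $d_\nu$ whose squared diameter is at least $(\log m)/C$. Letting $m\to\infty$ proves that $k(g_\nu)$ and $\hat k(g_\nu)$ are at least $e+2$.

In the bare pyramid, the same argument gives a monochromatic $3$-chain for $R$ of diameter at least $(\log m)/C$. This is the lower bound in Theorem 3. ∎

### 5.2 Cubes

We now prove Theorem 1(2), which also gives the case $\nu>1$ of Theorem 2. We first show that when $\Gamma(g)=\infty$, the kernel distances contain Euclidean cubes of every dimension.

**Construction.** Fix $n\ge2$. Choose $0<a\le b$ with
$$a\,g(a)^2>4n(2^n+1)\,b\,g(b)^2,$$
and an integer $m$ such that $\varepsilon=2^{n-1}/(nm)$ lies in $[a/(2b),a/b]$.

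The nodes are the points of $X=\{\pm1\}^n$, together with $2n$ groups of $m$ nodes indexed by $(i,\pm1)$. Join $x\in X$ to every node of each group $(i,x_i)$ with weight $b/(nm)$.

Consider the normalized Walsh characters of $X$, extended by zero. Those of degree at least two are eigenvectors of $L$ with eigenvalue $b$. The character $2^{-n/2}x_i$ spans an invariant plane with the vector equal to $\pm(2m)^{-1/2}$ on the groups $(i,\pm1)$. On this plane $L$ acts as
$$B=b\begin{pmatrix}1&-\sqrt{\varepsilon/n}\\-\sqrt{\varepsilon/n}&\varepsilon\end{pmatrix}.$$
The smaller eigenvalue $\lambda_-$ of $B$ lies in $[0,b\varepsilon]\subseteq[0,a]$. Its unit eigenvector satisfies $(b-\lambda_-)v_1=b\sqrt{\varepsilon/n}\,v_2$, so $v_1^2\ge\varepsilon/(2n)$. Hence
$$\zeta:=\big(g(B)^2\big)_{11}\ge\frac{a\,g(a)^2}{4nb}>(2^n+1)\,g(b)^2 .$$

Let $H$ be the Hamming distance. For distinct $x,y\in X$, expanding $\delta_x-\delta_y$ in characters gives
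$$D_g(x,y)^2=2g(b)^2+\omega H(x,y),\qquad\omega=2^{2-n}\big(\zeta-g(b)^2\big)>4g(b)^2 .$$
So $D_g$ is $\sqrt2$-equivalent to $\sqrt H$ on $X$. The same holds for $\hat D_g$, since by symmetry all atoms at nodes of $X$ have the same norm.

**Cubes force large stretch.** A diffusion from $S\subseteq X$ restricts to $X$, so it remains to bound the stretch for $\sqrt H$ from below. A lower bound of order $n^{1/4}$ for Lipschitz extension in $\ell_2^n$ is due to Mendel and Naor [16]. For convex weights there is a short direct argument.

Fix $K$. Let $S$ be a maximal $4K$-separated subset of $(X,\sqrt H)$, and suppose $A$ has stretch at most $K$. Put $t=(16K(K+1))^2$. By (4), each edge $xy$ of the cube satisfies $\sum_s\min(A_{xs},A_{ys})\ge3/4$. By (4) and Markov's inequality, the samples with $H(x,s)>t$ have total weight at most $1/4$ in $A_x$. Thus
$$\sum_{s:\ H(x,s),\,H(y,s)\le t}\min(A_{xs},A_{ys})\ge\frac14 .$$
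Sum this over all edges, bounding each minimum by its value at the endpoint farther from $s$. A point $x$ is the farther endpoint of exactly $H(x,s)$ edges. We get $n2^{n-1}/4\le t2^n$, which fails for $n>8t$. ∎

## 6 Conclusion

The decay of the kernel decides whether convex hull diffusion can respect kernel distances on all graphs, and the threshold is $\lambda^{-1/2}$. Whenever it can, four samples per node suffice, because resistance metrics are at most three-dimensional.

These are worst-case existence results. Our constants are large, and the labeling of Theorem 5 comes from a nonconvex minimization. Finding a fast construction with moderate constants remains open.

## A Proofs

**Auxiliary lemmas.** Lemmas 3–5 are versions of standard tools of dimension theory: the union argument, Whitney covers and the Hurewicz theorem [3, 10]. Throughout, $\Lambda=c+2$.

**Lemma 3.** *If $U$ is $(r,cr)$-scattered and $U'$ is $(\Lambda r,c\Lambda r)$-scattered, then $U\cup U'$ is $(r,\Lambda^2r)$-scattered.*

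*Proof.* An $r$-chain that avoids $U'$ has diameter at most $cr$. In any other $r$-chain, the points of $U'$ form a $\Lambda r$-chain, and every remaining point is within $(c+1)r$ of one of them. Finally, $c\Lambda+2(c+1)\le\Lambda^2$. ∎

**Lemma 4.** *Let $(X,d)$ be $(k,c)$-colorable, let $\rho:X\to(0,\infty)$ be 1-Lipschitz, and let $0<\theta\le\frac12\Lambda^{-4}$. There is a $k$-coloring in which every monochromatic sequence with $d(x_i,x_{i+1})\le\theta\rho(x_i)$ stays within $\frac12\Lambda^4\theta\rho(x_0)$ of $x_0$.*

*Proof.* Color $X_j=\{\Lambda^j\le\rho<\Lambda^{j+1}\}$ at scale $r_j=\theta\Lambda^{j+2}$. By Lemma 3, each color class of $X_j\cup X_{j+1}$ is $(r_j,\Lambda^2r_j)$-scattered.

Choose $j$ with $2\Lambda^j\le\rho(x_0)<2\Lambda^{j+1}$. The closed ball of radius $\Lambda^j$ about $x_0$ lies in $X_j\cup X_{j+1}$, and steps starting in it have length at most $r_j$. Since $\Lambda^2r_j+r_j\le\Lambda^j$, induction shows that the sequence stays within $\Lambda^2r_j\le\frac12\Lambda^4\theta\rho(x_0)$ of $x_0$. ∎

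**Lemma 5.** *Let $h$ be 1-Lipschitz on $(V,d)$ and let $q\le3$. Suppose that for every $r>0$, and every $Y\subseteq V$ on which $h$ varies by at most $4r$, there is $F:Y\to\Sigma_q$ such that*

- *the support of each coordinate of $F$ has diameter at most $cr$;*
- *$\|F(x)-F(y)\|_\infty\le1/5$ whenever $d(x,y)\le r$.*

*Then $(V,d)$ is $(q+1,\Lambda^2)$-colorable.*

*Proof.* Let $k=q+1$ and $Y_j=\{jkr\le h<(j+1)kr\}$. On $Y_j$ use the map $F$ for scale $r$ if $j$ is even, and for scale $\Lambda r$ if $j$ is odd. For $1\le i\le k$, let $U_i$ consist of the nodes $x$ such that

- no coordinate of $F(x)$ lies in the window $(\frac{i-1}k,\frac ik)$, and
- $\lfloor h(x)/r\rfloor\not\equiv i\pmod k$.

At most $k-2$ coordinates of $F(x)$ lie in $(0,1)$. So the first condition excludes at most $k-2$ indices and the second excludes one. Hence the sets $U_i$ cover $V$.

Take a chain in $U_i\cap Y_j$ at the scale used on $Y_j$. A coordinate that starts at $1$ cannot cross the window, so it stays positive. The diameter of the chain is therefore at most $c$ times that scale.

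By the second condition, an $r$-chain in $U_i$ lies in two consecutive layers. Lemma 3 finishes the proof. ∎

The next lemma is a discrete version of the averaged radial projection of Federer and Fleming, as used in [9]. It is the only place where $q>p$ is needed.

**Lemma 6.** *Let $q>p$. There is a random map $\Pi$, defined almost surely at each point of $\Sigma_{q+1}$, with values in $\Sigma_q$. It fixes $\Sigma_q$, never enlarges supports, and satisfies*
$$\mathbb E\|\Pi v-\Pi v'\|_\infty^p\le C_0\|v-v'\|_\infty^p,\qquad C_0=\frac{24^pq}{q-p}.$$

*Proof.* Let $(a_w)_{w\in V}$ be independent and uniform on $[1,2]$. Let $t(v)$ be the $(q+1)$-th largest of the numbers $v_w/a_w$, or $0$ if $|V|\le q$. Put
$$\bar v=(v-t(v)a)_+,\qquad\Pi v=\bar v/\|\bar v\|_\infty .$$
Then $\bar v$ has at most $q$ nonzero entries, all in the support of $v$, and $\bar v=v$ on $\Sigma_q$.

Order statistics are 1-Lipschitz, so $\|\bar v-\bar v'\|_\infty\le3\|v-v'\|_\infty$. By (2),
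$$\|\Pi v-\Pi v'\|_\infty\le6\|v-v'\|_\infty/\|\bar v\|_\infty .$$

We claim that $\mathbb P(\|\bar v\|_\infty\le s)\le(4s)^q$. This is clear on $\Sigma_q$. Otherwise $v$ has exactly $q+1$ nonzero entries, one of which is $v_z=1$. On the support we have $\bar v_w=v_w-t(v)a_w$. So $\|\bar v\|_\infty\le s$ implies
$$|a_zv_w-a_w|=|a_z\bar v_w-a_w\bar v_z|\le2s$$
for the $q$ other indices $w$ of the support. Conditioning on $a_z$ proves the claim. In particular $\bar v\ne0$ almost surely, and
$$\mathbb E\|\bar v\|_\infty^{-p}\le\int_0^\infty ps^{-p-1}\min(1,(4s)^q)\,ds=\frac{4^pq}{q-p}.\qquad∎$$

Our cutoffs are truncated electrical potentials. Level sets of such potentials are also the tool of [6, 8].

**Lemma 7.** *If $Lu=\omega(\pi-\delta_z)$, with $\omega>0$ and $\pi$ a probability vector, then $\mathcal E_2([u]_s^t)\le\omega/(t-s)$.*

*Proof.* For $\phi=[u]_s^t$ we have $(t-s)|\nabla\phi|^2\le-\nabla\phi\,\nabla u$ on every pair. Summing gives $(t-s)\mathcal E_2(\phi)\le-\langle\phi,Lu\rangle\le\omega$. ∎

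**Proof of Theorem 5.** The plan follows the interior energy bound of [9], combined with Widman's hole-filling iteration. Norms of label vectors are sup norms.

Call $F:V\to\Sigma_q$ *admissible* if each $F_z$ is supported in $N_z$. Admissible maps form a compact set, which contains $x\mapsto\delta_x$. Let $F$ minimize $\sum W_{xy}\|\nabla F\|^p$ over this set. Fix $z,u,T,\kappa$ as in (5), and define the nondecreasing function
$$J(t)=\sum_{\{x,y\}:\ \min(u(x),u(y))<t}W_{xy}\|\nabla F\|^p .$$

*Step 1: a competitor.* Let $0\le s<t\le T$, $m=(s+t)/2$ and $\phi=[u]_m^t$. Define, coordinatewise,
$$H(x)=\max\big(\min(1,2\phi(x))\,\delta_z,\ \min(1,2-2\phi(x))\,F(x)\big).$$
Then $H(x)\in\Sigma_{q+1}$. Moreover $H=\delta_z$ on $\{u\le m\}$ and $H=F$ on $\{u\ge t\}$. Since $\|\nabla H\|\le\|\nabla F\|+2|\nabla\phi|$, we have
$$\|\nabla H\|^p\le2\|\nabla F\|^p+8|\nabla\phi|^p .$$
The map $\Pi\circ H$ is admissible and agrees with $F$ on $\{u\ge t\}$. Minimality and Lemma 6 give
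$$J(t)\le C_0\sum_{\min(u(x),u(y))<t}W_{xy}\|\nabla H\|^p .$$

Pairs with $\max u\le m$ contribute nothing to this sum. The other pairs are of two kinds.

- For those with $\min u\ge s$, the sum of $W_{xy}\|\nabla F\|^p$ is at most $J(t)-J(s)$.
- For those with $\min u<s$ and $\max u>m$, we have $\|\nabla F\|\le1=|\nabla[u]_s^m|$. So the corresponding sum is at most $\mathcal E_p([u]_s^m)\le2\kappa/(t-s)$.

Also $\mathcal E_p(\phi)\le2\kappa/(t-s)$. Altogether,
$$J(t)\le2C_0\big(J(t)-J(s)\big)+\frac{20C_0\kappa}{t-s},$$
which rearranges to
$$J(s)\le\Big(1-\frac1{2C_0}\Big)J(t)+\frac{10\kappa}{t-s}.$$

*Step 2: iteration.* Let $\tau=1-1/(4C_0)$, so that $1-1/(2C_0)\le\tau^2$. Apply the last inequality along $t_j=T(1-\tau^j/2)$. Since $J$ is bounded,
$$J(T/2)\le\sum_{j\ge0}\tau^{2j}\frac{20\kappa}{T\tau^j(1-\tau)}=\frac{320\,C_0^2\,\kappa}T .$$

*Step 3: the pointwise bound.* Now let $\phi=[u]_0^{T/2}$. Fix a label $w$ and put $v=\phi\cdot(F_w-F_w(z))$. On every pair, $|\nabla v|\le\|\nabla F\|+|\nabla\phi|$. On pairs with $\min u\ge T/2$, we have $\nabla v=0$.

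Both $\|\nabla F\|$ and $|\nabla\phi|$ are at most $1$, so their squares are at most their $p$-th powers. Hence
$$\mathcal E_2(\phi)\le2\kappa/T,\qquad\mathcal E_2(v)\le2J(T/2)+2\mathcal E_2(\phi)\le C\kappa/T .$$
Since $v(z)=0$ and $\phi(z)=1$,
$$|F_w(y)-F_w(z)|\le|v(y)-v(z)|+|\phi(y)-\phi(z)|.$$
Applying (1) to both terms proves the theorem. ∎

**Proof of Theorem 3.** The lower bound was proved in Section 5.1. For the upper bound, fix a node $o$. We verify the hypothesis of Lemma 5 with $h=R(o,\cdot)$ and $q=3$.

Let $h$ vary by at most $4r$ on $Y$. Let $G$ be the inverse of the Laplacian grounded at $o$, extended by zero. For $z\in Y$ put
$$u_z(x)=G(z,z)-G(x,z)=\tfrac12\big(R(x,z)+h(z)-h(x)\big).$$
Then $u_z\ge0$, $u_z(z)=0$ and $Lu_z=\delta_o-\delta_z$.

Let $T=\Theta r$ for a large constant $\Theta$. Take $N_z=\{u_z<T\}$ for $z\in Y$, and $N_z=\{z\}$ otherwise. By Lemma 7, condition (5) holds at each $z\in Y$ with $p=2$ and $\kappa=1$. Theorem 5 gives $F$ with $\|F(y)-F(z)\|_\infty^2\le C/\Theta$ whenever $z\in Y$ and $R(y,z)\le r$. Choose $\Theta=25C$.

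Only labels $z\in Y$ occur on $Y$, and every $x\in Y\cap N_z$ satisfies $R(x,z)\le2T+4r$. So the restriction of $F$ to $Y$ has both required properties. ∎

**Proof of Theorem 4.** We apply Theorem 5 on an auxiliary graph, where cutoffs have small $p$-energy for some $p<2$. Let $q=\lfloor2\nu\rfloor+1\le2$. Choose $\beta$ and $p$ with $2\nu<2\beta<p<q$, and put $\gamma=\beta-\nu$. Write $d=d_G=\sum_{j\ge0}2^{j(1-\nu)}R_j$, and let $h$ be the height of $G$.

*Step 1: the auxiliary graph.* For $x\ne y$ let $W'_{xy}=\sum_{j\in\mathbb Z}2^{j\beta}P_j(x,y)$. The Laplacian of this graph is $\sum_j2^{j\beta}LG_j$, which is comparable to $L^\beta$ by (3). Using (3) again, its resistance satisfies
$$R'\le C\sum_{j\in\mathbb Z}2^{j(1-\beta)}R_j .\tag{7}$$

Let $\phi:V\to[0,1]$ be supported on at most $n$ nodes. The pairs meeting the support have total $P_j$-weight at most $n$. Also
$$\sum P_j(x,y)|\nabla\phi|^2=\langle\phi,LG_j\phi\rangle\le2^{-j}\mathcal E_2(\phi).$$
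By Hölder's inequality and $0<\beta<p/2$, the $p$-energy in the auxiliary graph obeys
$$\mathcal E'_p(\phi)\le n\sum_{j\in\mathbb Z}2^{j\beta}\min\Big(1,\big(2^{-j}\mathcal E_2(\phi)/n\big)^{p/2}\Big)\le Cn^{1-\beta}\mathcal E_2(\phi)^\beta .\tag{8}$$

*Step 2: a comparison of resistances.* For $y\ne z$ we have
$$\frac1{R_j(y,z)}\le\frac1{R(y,z)}+\frac1{G_j(z,z)} .\tag{9}$$
To see this, let $v$ be the harmonic function with boundary values $v(z)=1$ and $v(y)=0$. Let $w=G_j(\cdot,z)/G_j(z,z)$. Both take values in $[0,1]$, and
$$\mathcal E_2(v)=1/R(y,z),\qquad\mathcal E_2(w)+2^j\|w\|_2^2=1/G_j(z,z).$$
Testing $R_j$ on $\min(v,w)$ gives (9).

*Step 3: choice of scales.* We verify the hypothesis of Lemma 5 for a set $Y$ on which $h$ varies by at most $4r$. Let $\Theta$ be a large constant and $B=2+\Theta/(1-2^{-\gamma})$. The constants $C$ below do not depend on $\Theta$.

If some $z\in Y$ has $h(z)\le Br$, then $Y$ has diameter at most $2(B+4)r$, and a constant map $F$ works. So assume that $h>Br$ on $Y$.

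Fix $z\in Y$ and put $a_j=2^{j(1-\nu)}G_j(z,z)$. Then $h(z)=\sum_{j\ge0}a_j$, and $a_j\le2a_{j+1}$ because $G_j\preceq2G_{j+1}$. Let $\ell\ge0$ be the largest index with $\sum_{j\ge\ell}a_j\ge2r$. Then $\sum_{j>\ell}a_j<2r$ and $a_\ell\le4r$.

Suppose $0<d(y,z)\le r$. Some $j\ge\ell$ has $R_j(y,z)\le G_j(z,z)/2$, since otherwise $d(y,z)>r$. By (9), $R(y,z)\le G_j(z,z)\le G_\ell(z,z)$. In (7), use this bound for the indices up to $\ell$, and use $d(y,z)\le r$ for the others. We obtain
$$R'(y,z)\le C2^{-\ell\gamma}(a_\ell+r)\le C2^{-\ell\gamma}r .\tag{10}$$

Next let $i$ be the largest index in $[0,\ell]$ with
$$a_i\ge\Theta r\,2^{-(\ell-i)\gamma}.\tag{11}$$
It exists, since otherwise $h(z)\le Br$. By maximality, $\sum_{j>i}a_j\le Br$. Put $T=a_i/2$, so that $T\le a_{i+1}\le Br$.

*Step 4: cutoffs.* Define
$$u(x)=\sum_{j=0}^i2^{j(1-\nu)}\big(G_j(z,z)-G_j(x,z)\big),\qquad N_z=\{u<T\}.$$
All terms are nonnegative and $u(z)=0$. Moreover
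$$Lu=\sum_{j=0}^i2^{j(1-\nu)}\big(P_j(\cdot,z)-\delta_z\big),$$
so Lemma 7 applies with $\omega\le C2^{i(1-\nu)}$.

For $x\in N_z$, the term $j=i$ shows that $2^{i(1-\nu)}G_i(x,z)>T$. The sum of $G_i(x,z)$ over all $x$ is $2^{-i}$. Hence $|N_z|\le2^{-i\nu}/T$. For $0\le s<t\le T$, inequality (8) now gives
$$\mathcal E'_p([u]_s^t)\le C\Big(\frac{2^{-i\nu}}{t-s}\Big)^{1-\beta}\Big(\frac{2^{i(1-\nu)}}{t-s}\Big)^\beta=\frac{C2^{i\gamma}}{t-s}.$$
So (5) holds in the auxiliary graph with $\kappa=C2^{i\gamma}$.

*Step 5: conclusion.* Make these choices for every $z\in Y$, and put $N_z=\{z\}$ for $z\notin Y$. Let $F$ be given by Theorem 5 on the auxiliary graph. For $z\in Y$ and $d(y,z)\le r$, (10) and (11) yield
$$\|F(y)-F(z)\|_\infty^2\le\frac{C\,2^{(i-\ell)\gamma}\,r}{a_i}\le\frac C\Theta .$$
This is at most $1/25$ for large $\Theta$.

Finally, let $x\in Y\cap N_z$. Then $G(z,z)-G(x,z)\le u(x)+\sum_{j>i}a_j\le2Br$, so
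$$d(x,z)=2\big(G(z,z)-G(x,z)\big)+h(x)-h(z)\le(4B+4)r .$$
Thus Lemma 5 applies. ∎

**Proof of Lemma 1.** *Part 1.* Apply Lemma 4 to $V\setminus S$ with $\rho=d(\cdot,S)$ and $\theta=\frac12\Lambda^{-4}$. Link two points $u,v$ of the same color if $d(u,v)\le\theta\min(\rho(u),\rho(v))$, and call the resulting components *cells*. A cell lies within $\rho(u)/4$ of each of its points $u$.

For each cell $Q$ choose a sample $s_Q$ closest to $Q$. For $x\notin S$ put
$$\sigma_Q(x)=\big(\theta\rho(x)/4-d(x,Q)\big)_+ .$$
These functions are 2-Lipschitz, and $\|\sigma(x)\|_1\ge\theta\rho(x)/4$. Call $Q$ *active* at $x$ if $\sigma_Q(x)>0$.

Two active cells contain points $u,v$ with $d(u,v)<\theta\rho(x)/2$ and $\rho(u),\rho(v)\ge\rho(x)/2$. So distinct active cells have different colors, and at most $k$ cells are active. If $Q$ is active and $u\in Q$ is nearest to $x$, then
$$d(x,s_Q)\le\tfrac14\rho(x)+\tfrac54\rho(u)\le2\rho(x).$$

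Define $A_x=\sum_Q\sigma_Q(x)\delta_{s_Q}/\|\sigma(x)\|_1$ for $x\notin S$. Let $f$ be 1-Lipschitz on $S$. Take $x\notin S$ and $y$ with $\rho(y)\le\rho(x)$, and write $d=d(x,y)$.

If $y\in S$, then $|Af(x)-f(y)|\le2\rho(x)+d\le3d$. Otherwise $\|\sigma(x)-\sigma(y)\|_1\le4kd$, and (2) gives
$$\|A_x-A_y\|_1\le\min\Big(2,\frac{32kd}{\theta\rho(x)}\Big).$$
All the samples involved lie within $2\rho(x)+d$ of $x$. Hence
$$|Af(x)-Af(y)|\le(2\rho(x)+d)\|A_x-A_y\|_1\le(64k/\theta+2)\,d .$$

*Part 2.* Given $r$, take $S$ and $A$ as in (4) with $\Delta=2k^2Kr$. The largest entry of $A_x$ is at least $1/k$, and there are at most $k-1$ other nonzero entries. So one of the windows $(\frac{i-1}{k^2},\frac i{k^2})$, $1\le i\le k$, contains no entry. Color $x$ by such an $i$.

Along a monochromatic $r$-chain, entries change by at most $1/(2k^2)$ per step, so none crosses the window. The sample $s$ of largest initial weight therefore keeps weight at least $1/k^2$. By (4), the whole chain lies within $k^2(K+1)\Delta$ of $s$. ∎

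**Proof of Lemma 2.** The distance $D_g$ is $\sqrt\kappa$-equivalent to $\sqrt{d_G}$, which is $(k,\sqrt c)$-colorable.

For $\hat D_g$, define
$$\hat d(x,y)^2=2-\frac{2G(x,y)}{\sqrt{h(x)h(y)}} .$$
Both $\hat D_g$ and $\hat d$ measure the distance between $\delta_x$ and $\delta_y$ after normalization, in two norms that are $\sqrt\kappa$-equivalent. Applying (2) in each norm shows that $\hat D_g$ and $\hat d$ are $4\kappa$-equivalent.

Put $H=\max(h(x),h(y))$ and $t=G(x,y)/H$. The ratio $G(x,y)/\sqrt{h(x)h(y)}$ lies in $[t,\sqrt t]$. So $\hat d^{\,2}$ lies in $[1-t,2(1-t)]$. The quantity $d_G/H$ lies in the same interval, which gives
$$\frac{d_G}{2H}\le\hat d^{\,2}\le\frac{2d_G}H .$$

Fix $r$ and let $\theta=4r^2$. If $\theta>\frac12\Lambda^{-4}$, the whole space has $\hat d$-diameter at most $\sqrt2\le4\Lambda^2r$, and there is nothing to prove.

Otherwise, $\hat d(x,y)\le r$ implies $d_G(x,y)\le2r^2H\le H/2$. Thus $H\le2\min(h(x),h(y))$, and $d_G(x,y)\le\theta\min(h(x),h(y))$. Use the coloring of Lemma 4 for $d_G$ with $\rho=h$. Any two points $x,y$ of a monochromatic $r$-chain for $\hat d$ then satisfy $d_G(x,y)\le2\Lambda^4r^2h(x)$. Hence $\hat d(x,y)\le2\Lambda^2r$. ∎
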